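\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Bas}{\mathcal{B}}
\newcommand{\BasC}{\mathcal{C}}
\newcommand{\Types}{\mathcal{T}}
\newcommand{\suppB}[1]{\Vdash_{\!#1}}
\newcommand{\enc}[1]{[\![#1]\!]}
\newcommand{\opder}{\vdash_{O}}
\newcommand{\nopder}{\nvdash_{O}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\IPL}{\textsf{IPL}}
\newcommand{\PSPACE}{\textup{\textsf{PSPACE}}}
\newcommand{\NEXP}{\textup{\textsf{NEXPTIME}}}
\newcommand{\coNEXP}{\textup{\textsf{coNEXPTIME}}}
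\renewcommand{\emptyset}{\varnothing}

\title[The complexity of support]{The Complexity of an Operational Proof-theoretic Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gheorghiu has shown that support in a finite base, in the base-extension
semantics for intuitionistic propositional logic, is the success of a query
against a second-order hereditary Harrop program. We determine how far this
search can be improved to a decision procedure, for every bound on the level of
the rules and on the number of variables. Support is \PSPACE-complete for bases
of level at most two, and for bases with one variable. For bases of rule
schemata, whose quantifiers all stand at the front, it is \coNEXP-complete from
level three onwards, and \PSPACE-complete once the number of variables is
bounded. The upper bounds come from one theorem: queries with any amount of
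quantifier alternation are decidable, provided that no hypothesis links a newly
introduced eigenvariable to another variable. One exception to the proviso is
too many. We construct a fixed base of level three, with two variables and
exactly one such hypothesis, in which support is undecidable.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A propositional tableau is useful for two reasons. It finds a proof when there
is one, and it stops when there is none. Any procedure offered as the
computational counterpart of a semantics can be measured against both.

In \emph{base-extension semantics} (B-eS), the place of truth in a model is
taken by \emph{support} in a base of atomic rules. Sandqvist~\cite{Sandqvist}
gave such a semantics for intuitionistic propositional logic (\IPL).
Gheorghiu~\cite{Towards,Search} takes bases to be finite logic programs with a
quantifier over atoms, and assigns to each formula $\varphi$ a goal
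$\enc{\varphi}$ with
\[
  \suppB{\Bas}\varphi \qquad\text{iff}\qquad \Bas\opder\enc{\varphi},
\]
where $\opder$ is the success of goal-directed search. He proposes on this
ground that logic programming is to B-eS what tableaux are to model theory.
The equivalence supplies the first virtue of a tableau. For which bases can
one have the second, and at what cost?

Not for all of them. The quantifier is that of atomic polymorphism, whose
inhabitation problem is undecidable, as shown by Protin~\cite{Protin} and by
Pistone and Tranchini~\cite{PT}. But the bases used in B-eS are special.
Sandqvist's rules discharge only atoms, that is, they have \emph{level} at most
two. The infinite families in his completeness proof are \emph{schemata}, with
the quantifiers at the front. And they need only one variable, that is, they
have \emph{width} one. We show that each of these three features is enough, by
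itself, for decidability. In fact we find the complexity of deciding
$\suppB{\Bas}\varphi$, given $\Bas$ and $\varphi$, under every bound on level
and width. The problem is complete for the class shown
(Theorem~\ref{thm:main}):
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll|ll}
bound on level & bound on width & schemata only & all clauses\\ \hline
$0$, $1$ or $2$ & any, or none & \PSPACE & \PSPACE\\
$\geq3$, or none & $0$ or $1$ & \PSPACE & \PSPACE\\
$\geq3$, or none & fixed, $\geq2$ & \PSPACE & $\Sigma^0_1$\\
$\geq3$, or none & none & \coNEXP & $\Sigma^0_1$
\end{tabular}
\end{center}

The difficulty is that the quantifiers of $\enc{\varphi}$ alternate without
bound, however simple the base. A search can create fresh atoms for ever, and
schemata of level three can record relations among them. We show that this is
harmless as long as no atom is related to another variable \emph{at the moment
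of its creation}. An earlier atom created under the same hypotheses can then
stand in for the new one. The only exception arises when the new atom is the
goal and the earlier one has become derivable. But derivable atoms are
interchangeable, so the earlier one can be merged with the rest and its name
used again.

The closest earlier results concern intuitionistic predicate logic, of which
atomic polymorphism is a fragment with one monadic letter~\cite{PT}.
Schubert, Urzyczyn and Zdanowski~\cite{SUZ} proved the
$(\forall,\to)$-fragment \coNEXP-complete when arities are bounded and no
eigenvariables arise. Their upper bound covers \emph{atomic} queries to
disjunction-free schemata; their lower bound allows several predicate letters.
Mints~\cite{Mints}, and later Dowek and Jiang~\cite{DJ}, decided the opposite
case, in which every quantifier introduces an eigenvariable. The goals
$\enc{\varphi}$ contain both kinds of quantifier, and with several predicate
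letters that combination is undecidable even without alternation~\cite{SUZ}.
The one-variable fragment is decidable~\cite{Bull,Ono}. With disjunction and
existential quantification available, the two-variable fragment is
not~\cite{KKZ}, even with one monadic letter~\cite{RS}. Thus undecidability as
such is not new, and the \PSPACE{} lower bound is Statman's~\cite{Statman}.
What we add is the decidable class, its exact complexity, and an example that
misses it by a single hypothesis.

\medskip
\noindent\textbf{Roadmap.}
Section~\ref{sec:lp} recalls the programming language and defines unlinked
queries. Section~\ref{sec:bes} recalls support and shows that each of the three
features yields such queries. Section~\ref{sec:refutations} decides them.
Section~\ref{sec:lower} proves the lower bounds and assembles the table.
Section~\ref{sec:consequences} records some consequences.

\section{Logic Programming}
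\label{sec:lp}

We use the second-order hereditary Harrop language of~\cite{Towards}, which
belongs to the framework of Miller et al.~\cite{MNPS}. Fix a countably infinite
set $\At$ of atoms. The letter $A$ ranges over atoms and variables.

\begin{definition}[Programs and queries]
\emph{Clauses} $D$ and \emph{goals} $G$ are given by
\begin{align*}
 D&::=A\mid G\supset A\mid D\cap D\mid\forall X\,D,\\
 G&::=A\mid D\supset G\mid G\cap G\mid G\cup G\mid\forall X\,G,
\end{align*}
where $\cap$ and $\cup$ bind more tightly than $\supset$. A \emph{program} is a
finite set of closed clauses. A \emph{query} is a pair $(P,G)$ of a program and
a closed goal; it is \emph{atomic} if $G$ is an atom.
\end{definition}

\begin{definition}[Operational semantics]
Let $[P]$ be the closure of $P$ under taking conjuncts and instantiating
outermost quantifiers at atoms. The relation $\opder$ is generated by these
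rules:
\begin{itemize}
\item \textsc{Fact}: $P\opder a$ if $a\in[P]$.
\item \textsc{Backchain}: $P\opder a$ if $G\supset a\in[P]$ and $P\opder G$.
\item \textsc{And}: $P\opder G_1\cap G_2$ if $P\opder G_i$ for both $i$.
\item \textsc{Or}: $P\opder G_1\cup G_2$ if $P\opder G_i$ for some $i$.
\item \textsc{Augment}: $P\opder D\supset G$ if $P,D\opder G$.
\item \textsc{Generic}: $P\opder\forall X\,G$ if $P\opder G[a/X]$, where $a$ is
an atom fresh for $P$ and $G$.
\end{itemize}
The query $(P,G)$ \emph{succeeds} if $P\opder G$, and \emph{fails} otherwise.
We write $h(P,G)$ for the least height of a derivation, with $h(P,G)=\infty$
in case of failure.
\end{definition}

We need two known properties. Call the members of $[P]$ of the forms $a$ and
$G\supset a$ the \emph{resolved clauses} of $P$. A \emph{renaming} is any map
$\sigma\colon\At\to\At$; it need not be injective. Note that
$[P]\sigma\subseteq[P\sigma]$. A \emph{production} is a formula
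$A_1\cap\dots\cap A_m\supset A$ with $m\geq1$. It is both a clause and a goal.

\begin{lemma}[Renaming and monotonicity {\cite[Lemmas 2.12 and 2.13]{Search}}]
\label{lem:mono}
If $\sigma$ is a renaming and every resolved clause of $P\sigma$ is a resolved
clause of $Q$, then $h(Q,G\sigma)\leq h(P,G)$.
\end{lemma}

\begin{lemma}[Cut {\cite[Lemma 4.8]{Towards}}]
\label{lem:cut}
Let $F$ be an atom or a closed production. If $P\opder F$ and $P,F\opder G$,
then $P\opder G$.
\end{lemma}

Identifying two atoms may turn a failure into a success. It cannot do so when
both are facts.

\begin{lemma}[Merging]
\label{lem:merge}
Let the atoms $a$ and $b$ be members of $P$, and let $\sigma$ send $a$ to $b$
and fix every other atom. If $P\sigma\opder G\sigma$, then $P\opder G$.
\end{lemma}

\begin{proof}
Call $F$ and $F'$ \emph{similar} if $F\sigma=F'\sigma$; thus $F\sigma$ is
similar to $F$. We show, by induction on the height of a derivation of
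$Q\opder G'$, that $P\opder G$ whenever $a,b\in P$, the goal $G$ is similar to
$G'$, and each member of $Q$ is similar to a member of $P$. Under these
conditions each member of $[Q]$ is similar to a member of $[P]$.

If $G$ is $a$ or $b$, use \textsc{Fact}. If $G$ is another atom, then $G'=G$,
and the resolved clause used in the last step is similar to a resolved clause
of $P$ with the same head. Use that clause, applying the induction hypothesis
to its body if it has one. If $G$ is compound, apply the induction hypothesis
and the same rule. For \textsc{Generic}, first use Lemma~\ref{lem:mono} to make
the eigenvariable fresh for $P$ and $G$ too.
\end{proof}

It is convenient to pass from one atomic query to the next in a single step.
We first split clauses. The only \emph{component} of $A$, or of $G\supset A$,
is the clause itself. The components of $D_1\cap D_2$ are those of $D_1$ and
those of $D_2$. The components of $\forall X\,D$ are the clauses
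$\forall X\,D'$ with $D'$ a component of $D$. A closed clause has the same
resolved clauses as the set of its components.

\begin{definition}[Paths]
Let $G$ be a goal whose bound variables have been renamed apart. A \emph{path}
of $G$ is an occurrence of an atom or variable $A$ that lies in no antecedent.
Its \emph{eigenvariables} $\vec Y$ are the variables of the quantifiers passed
on the way from the root of $G$ to that occurrence. Its \emph{hypotheses}
$\Gamma$ are the components of the antecedents of the implications passed on
the way. If $G$ is closed, the \emph{query of the path from $P$} is
\[
  \bigl(P\cup\Gamma[\vec y/\vec Y],\;A[\vec y/\vec Y]\bigr),
\]
where $\vec y$ are distinct fresh atoms.

Deleting the quantifiers and antecedents of $G$ leaves a positive Boolean
combination of its paths. A set of paths \emph{blocks} $G$ if this combination
is false when those paths are false and the others true.
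\end{definition}

\begin{lemma}[Paths]
\label{lem:paths}
If $(P,G)$ fails, then the paths whose queries from $P$ fail block $G$. If
$(P,G)$ succeeds, then every set that blocks $G$ contains a path whose query
from $P$ has a derivation of height at most $h(P,G)$.
\end{lemma}

\begin{proof}
By induction on the size of $G$, for all $P$. An atom has one path, whose query
is $(P,G)$. A set blocks a conjunction iff it blocks some conjunct, and blocks
a disjunction iff it blocks both disjuncts, so these cases follow from
\textsc{And} and \textsc{Or}. The premiss and conclusion of \textsc{Augment},
and of \textsc{Generic}, have the same paths with the same queries, up to
splitting into components and the choice of fresh atoms. Neither affects $h$,
by Lemma~\ref{lem:mono}.
\end{proof}

The \emph{bodies} of a program are the goals $G'$ such that some $G'\supset A$
occurs in it as a clause, at any depth. The bodies of a query $(P,G)$ are $G$
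itself and the goals that occur in this way in $P$ or in $G$. A body may have
free variables. The \emph{hypotheses} of a program or query are those of the
paths of its bodies.

\begin{definition}[Links]
\label{def:link}
A hypothesis of a path is a \emph{link} if it has at least two free variables,
one of which is an eigenvariable of that path. A program or query is
\emph{unlinked} if no path of any of its bodies has a link. Its \emph{arity} is
the largest number of free variables in one of its hypotheses, or $0$ if it has
none.
\end{definition}

\begin{example}
Of the two clauses
\begin{gather*}
 \forall X\,\bigl(\forall Y\,((Y\supset p)\cap(X\supset q)\supset Y)\supset X\bigr),\\
 \forall X\,\bigl(\forall Y\,((X\cap Y\supset s)\supset g)\supset g\bigr),
\end{gather*}
the first is unlinked, while the second has the link $X\cap Y\supset s$. The
condition concerns only the path that introduces an eigenvariable. Later in
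the search, an unlinked program may instantiate a clause at several
eigenvariables and assume anything about them jointly.
\end{example}

\section{Base-extension Semantics}
\label{sec:bes}

As in~\cite{Towards}, a \emph{base} is a program. In particular, all bases in
this paper are finite.

\begin{definition}[Support]
With $\BasC$ ranging over bases and $a$ over atoms:
\begin{itemize}
\item $\suppB{\Bas}a$ iff $\Bas\opder a$;
\item $\suppB{\Bas}\bot$ iff $\suppB{\Bas}a$ for all $a$;
\item $\suppB{\Bas}\varphi\land\psi$ iff $\suppB{\Bas}\varphi$ and
$\suppB{\Bas}\psi$;
\item $\suppB{\Bas}\varphi\to\psi$ iff $\suppB{\BasC}\varphi$ implies
$\suppB{\BasC}\psi$, for all $\BasC\supseteq\Bas$;
\item $\suppB{\Bas}\varphi\lor\psi$ iff $\suppB{\BasC}\varphi\to a$ and
$\suppB{\BasC}\psi\to a$ together imply $\suppB{\BasC}a$, for all
$\BasC\supseteq\Bas$ and all $a$.
\end{itemize}
\end{definition}

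The encoding of formulae as goals has $\enc{a}=a$, $\enc{\bot}=\forall X\,X$,
$\enc{\varphi\land\psi}=\enc{\varphi}\cap\enc{\psi}$, and
\begin{align*}
\enc{\varphi\to\psi}&=\forall X\,\bigl(\enc{\varphi}\cap(\enc{\psi}\supset X)\supset X\bigr),\\
\enc{\varphi\lor\psi}&=\forall X\,\bigl((\enc{\varphi}\supset X)\cap(\enc{\psi}\supset X)\supset X\bigr).
\end{align*}
Its size is linear in that of the formula.

\begin{theorem}[Gheorghiu {\cite[Theorem 4.9 and Corollary 4.10]{Towards}}]
\label{thm:source}
For all $\Bas$ and $\varphi$, we have $\suppB{\Bas}\varphi$ iff
$\Bas\opder\enc{\varphi}$. The empty base supports exactly the theorems of
\IPL.
\end{theorem}

\begin{definition}[Level, width, schemata]
Atoms and variables have \emph{level} $0$, and
$\lev(F\supset F')=\max(\lev F+1,\lev F')$. Conjunctions, disjunctions and
bases take the maximum level of their parts, and quantifiers leave the level
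unchanged. The \emph{width} of a base is the number of distinct variables in
it; a variable may be bound many times. A \emph{schema} is a clause
$\forall X_1\cdots\forall X_m\,D$ with $m\geq0$ and $D$ quantifier-free. A base
is \emph{schematic} if it consists of schemata.
\end{definition}

\begin{proposition}
\label{prop:classes}
The query $(\Bas,\enc{\varphi})$ is unlinked whenever $\Bas$ is. Moreover:
\begin{enumerate}
\item if $\Bas$ has level at most two or width at most one, the query is
unlinked and has arity at most $1$;
\item if $\Bas$ is schematic of width $k$, the query is unlinked and has arity
at most $\max(k,1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each $\enc{\psi}$ is closed, so every subformula of $\enc{\varphi}$ has at most
one free variable. The same therefore holds of the hypotheses arising from
$\enc{\varphi}$, and none of them is a link. It remains to inspect $\Bas$. At
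level two or less, the antecedents in a body have level $0$. Their components
have the form $\forall\vec Z\,A$, and so have at most one free variable. At
width $k$, a hypothesis has at most $k$ free variables, a number unaffected by
renaming bound variables apart. Finally, the paths in a schema have no
eigenvariables.
\end{proof}

\section{Refutations}
\label{sec:refutations}

We show that the failure of an unlinked query has a finite certificate of
polynomial depth. Bounding a search by the growth of its context is familiar
from~\cite{Statman}, and certificates of failure of exponential size are used
in~\cite{SUZ}. The new task is to confine the search to polynomially many
atoms.

Fix an unlinked query $(P_0,G_0)$ of length $n$ and arity $k$, with bound
variables renamed apart. Let $K$ consist of its atoms and one more, so that
$K\neq\emptyset$.

Let $Y$ be an eigenvariable of a path of a body. Its \emph{type} $t$ on that
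path is the set, possibly empty, of the hypotheses of the path in which $Y$ is
free. Write $t(a)$ for the result of substituting the atom $a$ for $Y$. Because
there are no links, $t(a)$ is a set of \emph{closed} clauses with atoms in
$K\cup\{a\}$. The set $\Types$ of types has at most $n^2$ members.

Choose distinct new atoms $u$, $z$, and $e_t$ for $t\in\Types$, and put
\[
  U=K\cup\{u\}\cup\{e_t:t\in\Types\}.
\]
The atom $e_t$ will represent the eigenvariables of type $t$, and $u$ will
absorb those that have become derivable. Let $E$ consist of the fact $u$ and
all closed instances over $U$ of the hypotheses of $(P_0,G_0)$. Then
$|E|\leq n|U|^k+1$.

\begin{definition}[States and positions]
For $P_0\subseteq P\subseteq P_0\cup E$, put
\[
  V(P)=K\cup\{e_t:t(e_t)\subseteq P\}\cup(\{u\}\cap P).
\]
Such a $P$ is a \emph{state} if all its atoms lie in $V(P)$. An \emph{atom
position} is a query $(P,a)$ with $P$ a state and $a\in V(P)$. A \emph{type
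position} is a pair $(P,t)$ with $P$ a state and $t\in\Types$; it stands for
the atomic query $(P\cup t(z),z)$.
\end{definition}

\begin{definition}[Covering]
An atomic query $(Q',b')$ \emph{covers} $(Q,b)$ if $Q\sigma\subseteq Q'$ and
$b\sigma=b'$ for some renaming $\sigma$ that fixes $K$ pointwise. For states,
$P\preceq P'$ means that $P\sigma\subseteq P'$ for some such $\sigma$.
\end{definition}

Both relations are reflexive and transitive. By Lemma~\ref{lem:mono},
\begin{equation}
\label{eq:cover}
  \text{if $(Q',b')$ covers $(Q,b)$, then $h(Q',b')\leq h(Q,b)$.}
\end{equation}
If $P\preceq P'$, then $(P',t)$ covers $(P,t)$, since $z$ does not occur in $P$
and the renaming may be taken to fix it. Note also that $P_0$ is a state.

The next two lemmas say that a failing search can be followed without leaving
the positions.

\begin{lemma}[Reuse]
\label{lem:reuse}
Let $P$ be a state and let $G$ be a closed instance over $V(P)$ of a body of
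$(P_0,G_0)$. If the query from $P$ of a path of $G$ fails, then it is covered
by a failing position whose state includes $P$.
\end{lemma}

\begin{proof}
Instantiating the free variables of a body does not alter the types of its
eigenvariables. So the query has the form
\[
  \bigl(Q\cup t_1(y_1)\cup\dots\cup t_r(y_r),\;b\bigr),
\]
where $Q$ is $P$ together with some members of $E$ with atoms in $V(P)$, the
$y_i$ are distinct atoms outside $U$, and $b\in V(P)\cup\{y_1,\dots,y_r\}$. In
particular, $Q$ is a state.

For each $y_i\neq b$ in turn, rename $y_i$ to $e_{t_i}$ and absorb
$t_i(e_{t_i})$ into $Q$. Then $Q$ remains a state, and the new query covers the
old. It also still fails. Indeed, if $e_{t_i}$ was not in $V(Q)$, it did not
occur in the query, and the renaming can be undone. If it was in $V(Q)$, then
$t_i(e_{t_i})$ was already included in $Q$, and we have merely deleted the
clauses $t_i(y_i)$.

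If $b\in V(P)$, we end at the atom position $(Q,b)$. If $b=y_i$, we rename it
to $z$ and end at the type position $(Q,t_i)$.
\end{proof}

\begin{lemma}[Recycling]
\label{lem:recycle}
Every failing type position $(P,t)$ is covered by a failing atom position
$(P',e_t)$. In particular, $P\preceq P'$.
\end{lemma}

\begin{proof}
Write $e=e_t$. If $e\notin V(P)$, then $e$ is fresh for $P$, and we take
$P'=P\cup t(e)$. If $e\in V(P)$ and $P\nopder e$, we take $P'=P$, which
includes $t(e)$. In both cases $(P',e)$ fails, and it covers $(P,t)$ by
$z\mapsto e$.

Suppose, then, that $e\in V(P)$ and $P\opder e$. By cut,
$P\cup t(z)\cup\{e\}\nopder z$. Hence
\[
  P\cup t(z)\cup\{e,u\}\nopder z,
\]
for either $u\in P$ already, or $u$ does not occur in $P$ and could be renamed
to $e$ in any derivation. Let $\sigma$ send $e$ to $u$ and fix the other atoms.
Lemma~\ref{lem:merge} gives $P\sigma\cup t(z)\cup\{u\}\nopder z$. The atom $e$
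no longer occurs here, so
\[
  P'\nopder e,\qquad\text{where } P'=P\sigma\cup t(e)\cup\{u\}.
\]
We have $P_0\subseteq P'\subseteq P_0\cup E$. Since $\sigma$ fixes $t'(e_{t'})$
for every type $t'\neq t$, we also have $V(P')\supseteq V(P)\cup\{u\}$. So $P'$
is a state. Finally, $(P',e)$ covers $(P,t)$ by the renaming that sends $e$ to
$u$ and $z$ to $e$.
\end{proof}

\begin{definition}[Refutation]
Consider a finite forest labelled with positions. An atomic query is
\emph{answered} at a node if it is covered by the label of that node, of an
ancestor, or of a child. The forest is a \emph{refutation} of $(P_0,G_0)$ if
the following hold.
\begin{itemize}
\item[(R0)] The paths of $G_0$ whose queries from $P_0$ are covered by labels
of roots block $G_0$.
\item[(R1)] At a node labelled with an atom position $(P,a)$, we have
$a\notin[P]$. Moreover, for each $G\supset a\in[P]$ with atoms in $V(P)$, the
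paths of $G$ whose queries from $P$ are answered at the node block $G$.
\item[(R2)] A node labelled with a type position has a child labelled with an
atom position that covers it.
\end{itemize}
\end{definition}

\begin{example}
\label{ex:infinite}
Let $\Bas=\{\forall X\,((X\supset\forall Y\,Y)\supset X)\}$, and ask whether
$\suppB{\Bas}\bot$. The search takes a fresh atom as its goal, assumes it,
takes another fresh atom as its goal, and so on. No query is ever repeated.
The only type is $t=\emptyset$, and there is a refutation with two nodes: the
root $(\Bas\cup\{e_t\},t)$ and its child $(\Bas\cup\{u\},e_t)$. The child covers
the root by $e_t\mapsto u$, $z\mapsto e_t$. The only path to consider at the
child has the query $(\Bas\cup\{u,e_t\},z)$, which the root covers by
$u\mapsto e_t$.

No Kripke model with finitely many worlds witnesses this failure. At a world
maximal among those where some atom $a$ is false, $a\supset\forall Y\,Y$ is
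true, and so the clause of $\Bas$ is false.
\end{example}

\begin{theorem}[Soundness and Completeness]
\label{thm:refutation}
If the unlinked query $(P_0,G_0)$ has a refutation, then it fails. If it fails,
then it has a refutation with at most $n$ roots, at most $n^2|U|^n$ children at
each node, and at most $(|\Types|+1)(|U|+1)$ nodes on each branch.
\end{theorem}

\begin{proof}
Suppose that there is a refutation and that $P_0\opder G_0$. By (R0),
Lemma~\ref{lem:paths} and~\eqref{eq:cover}, some label succeeds. Choose a label
for which $h$ is least. By (R2) and~\eqref{eq:cover}, we may take it to be an
atom position $(P,a)$. Since $a\notin[P]$, there is a clause
$G\supset a\in[P]$ with $h(P,G)<h(P,a)$. We may assume that its atoms lie in
$V(P)$, by applying a renaming that fixes $V(P)$ and sends all other atoms into
$K$. By (R1) and Lemma~\ref{lem:paths}, some query answered at the node has a
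derivation of height less than $h(P,a)$. So does the label that covers it,
contrary to our choice.

Now suppose that $(P_0,G_0)$ fails. Call a failing atom position $(P,a)$
\emph{maximal} if no failing position $(P',a)$ has $P'\supsetneq P$. Call a
failing type position $(P,t)$ \emph{maximal} if every failing position $(P',t)$
with $P\preceq P'$ has $P'\preceq P$. There are finitely many states. So any
failing position can be \emph{enlarged} to a maximal one that covers it, by
going up in $\subseteq$ in the first case and in $\preceq$ in the second.

We build a forest all of whose labels are maximal failing positions.
\begin{itemize}
\item For each path of $G_0$ whose query from $P_0$ fails, apply
Lemma~\ref{lem:reuse}, enlarge the result, and make it a root.
\item At a type position, apply Lemma~\ref{lem:recycle}, enlarge the result,
and make it the only child.
\item At an atom position $(P,a)$, consider each $G\supset a\in[P]$ with atoms
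in $V(P)$. The goal $G$ is an instance of a body of $(P_0,G_0)$, and $(P,G)$
fails. For each path whose query fails, Lemma~\ref{lem:reuse} gives a failing
position. If that position is covered by the label of the present node or of an
ancestor, do nothing. Otherwise enlarge it and make it a child.
\end{itemize}
Conditions (R0)--(R2) hold by Lemma~\ref{lem:paths}. There are at most $n$
bodies, each with at most $|U|^n$ instances over $U$ and at most $n$ paths.
This gives the bounds on roots and children.

It remains to bound the branches. Along every edge the state goes up in
$\preceq$, and along an edge between two atom positions it goes up in
$\subseteq$. Suppose that $(P_1,t)$ labels a node, and that further along the
branch Lemma~\ref{lem:reuse} returns $(P_2,t)$. Then $P_1\preceq P_2$, so
$P_2\preceq P_1$ by maximality. Thus $(P_1,t)$ covers $(P_2,t)$, and no child
is made. Hence each type appears at most once on a branch. Similarly, suppose
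that $(P_1,a)$ labels a node in a run of consecutive atom positions, and that
at this or a later node of the run the lemma returns $(P_2,a)$. Then
$P_1\subseteq P_2$, so $P_1=P_2$, and no child is made. Hence a run has at most
$|U|$ nodes. A branch consists of at most $|\Types|$ type positions and at most
$|\Types|+1$ runs.
\end{proof}

\begin{theorem}[Upper bounds]
\label{thm:upper}
Success of unlinked queries is decidable in \coNEXP. For each fixed $k$,
success of unlinked queries of arity at most $k$ is decidable in \PSPACE.
\end{theorem}

\begin{proof}
The sets $U$ and $\Types$ have polynomial size, and the arity is at most $n$.
So the refutation of Theorem~\ref{thm:refutation} has exponentially many nodes,
with labels of exponential size. Covering is tested by trying all maps between
two sets of polynomially many atoms. A refutation can therefore be guessed and
checked in exponential time, and failure is in \NEXP.

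For fixed $k$, the set $E$ has polynomial size, and so has every label. Guess
the refutation depth first, keeping only the current branch and rejecting if it
exceeds the bound on length. At a type position, guess and check the child. At
an atom position, check that $a\notin[P]$ and run through the clauses in (R1)
with a counter. For each, guess a blocking set. For each path in the set,
either find a label on the branch that covers its query, or guess a child that
does and verify that child recursively. The roots are treated in the same way.
Each node on the branch, and each covering test, needs polynomial space. So
failure is in nondeterministic polynomial space, and Savitch's theorem gives
the claim.
\end{proof}

\begin{remark}[Atoms and individuals]
The argument depends on the quantifier ranging over atoms. Two individuals that
satisfy one predicate may differ on another, so Lemma~\ref{lem:merge} has no
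analogue for a general first-order signature. Nor has Theorem~\ref{thm:upper}.
The undecidable formulae of~\cite[Section~4]{SUZ} introduce eigenvariables only
through closed goals in one variable, and so contain no links.
\end{remark}

\section{Lower Bounds}
\label{sec:lower}

A rule of level three can assume a production, and a later premiss can test
whether that production is derivable. Productions thus serve as a memory.
Coding a relation by a compound of monadic formulae goes back to
Kripke~\cite{Kripke}, and both that device and the use of a distinguished atom
as falsum appear in~\cite{RS}. Here we must use them without exceeding level
three.

Fix an atom $g$.

\begin{definition}[Demands]
Let $T$ be a conjunction of productions and let $R_1,\dots,R_m$ be productions,
with $m\geq0$. The \emph{demand} $T\Rightarrow\{R_1,\dots,R_m\}$ is the
universal closure of
\[
  T\cap(R_1\supset g)\cap\dots\cap(R_m\supset g)\supset g.
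\]
We call $T$ its \emph{test}. A demand is a schema of level at most three.
\end{definition}

A demand says that whenever the test is passed, one of the $R_i$ must be
adopted. The next lemma is the operational form of this reading.

\begin{lemma}[Meeting a demand]
\label{lem:meet}
Suppose that $P\nopder g$, and that $T\Rightarrow\{R_1,\dots,R_m\}$ is a closed
instance of a demand in $P$ with $P\opder T$. Then $m\geq1$ and
$P,R_i\nopder g$ for some $i$.
\end{lemma}

\begin{proof}
Otherwise \textsc{Augment}, \textsc{And} and \textsc{Backchain} give
$P\opder g$.
\end{proof}

There is also a semantic form. Let $H$ be a set of closed productions, possibly
infinite. For $S\subseteq\At$, let $\cl S$ be the closure of $S\cup\{g\}$ under
$H$. Form a Kripke model with a root, at which no atom is true, and with
pairwise incomparable worlds above it, one for each set $\cl S$. At such a
world exactly the members of that set are true. Read the connectives
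intuitionistically, and let quantifiers range over $\At$ at every world. Write
$H\models F$ if $F$ is true at the root.

\begin{lemma}[Satisfying the demands]
\label{lem:model}
\leavevmode
\begin{enumerate}
\item $H\models a_1\cap\dots\cap a_m\supset a$ iff
$a\in\cl\{a_1,\dots,a_m\}$.
\item $H\models F\supset g$ iff $H\not\models F$. Hence a demand is true at the
root iff, in every closed instance, $H\models T$ implies $H\models R_i$ for some
$i$.
\item If $H\models D$ for every $D\in P$, then $P\nopder g$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), the antecedent is false at the root, so only the upper worlds matter.
For (2), the root is the only world where $g$ is false. For (3), read atoms as
individual constants under a single predicate. An operational derivation is
then a derivation in intuitionistic predicate logic, which is sound for Kripke
models.
\end{proof}

We begin with schemata. A \emph{dependency quantified Boolean formula} consists
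of sets $I_1,\dots,I_m\subseteq\{1,\dots,n\}$ and a formula
$\chi(x_1,\dots,x_n,y_1,\dots,y_m)$ in conjunctive normal form. It is
\emph{true} if there are functions $f_j\colon\{0,1\}^{I_j}\to\{0,1\}$ such that
\[
  \chi\bigl(\alpha,f_1(\alpha|_{I_1}),\dots,f_m(\alpha|_{I_m})\bigr)
  \quad\text{holds for every }\alpha\in\{0,1\}^n.
\]
Deciding truth is \NEXP-complete~\cite{PRA}. By adding a dummy variable, we may
assume that every $I_j$ is non-empty.

\begin{theorem}[Schemata]
\label{thm:nexp}
Deciding $\suppB{\Bas}g$ for schematic bases $\Bas$ of level at most three is
\coNEXP-hard.
\end{theorem}

\begin{proof}
Given an instance, take distinct atoms $x_i^\epsilon$, $y_j^\epsilon$, $b_i$
and $b_i'$, other than $g$, where $\epsilon\in\{0,1\}$. For a conjunct $C$ of
$\chi$, let $\bar C$ be the set of atoms naming the values that falsify its
literals: $x_i^0$ for the literal $x_i$, $x_i^1$ for $\lnot x_i$, and likewise
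for $y_j$. Put
\[
  T=\bigcap_{i=1}^n\bigl((X_i\supset b_i)\cap(X_i\supset b_i')\bigr).
\]
Let $H_0$ consist of all the productions $x_i^\epsilon\supset b_i$ and
$x_i^\epsilon\supset b_i'$. Let $\Bas$ consist of $H_0$ and, for all $j$ and
$C$, the demands
\begin{gather}
 T\Rightarrow\Bigl\{\,\bigl(\textstyle\bigcap_{i\in I_j}X_i\bigr)\supset y_j^\epsilon
   \;:\;\epsilon=0,1\Bigr\},\label{eq:choose}\\
 T\cap\bigcap_{c\in\bar C}(X_1\cap\dots\cap X_n\supset c)\Rightarrow\emptyset.
 \label{eq:check}
\end{gather}
This base is computable in polynomial time. We show that the instance is true
iff $\Bas\nopder g$.

Given functions $f_j$ of the right form, let $H_f$ consist of $H_0$ and the
productions
\[
  \Bigl(\bigcap_{i\in I_j}x_i^{\beta(i)}\Bigr)\supset y_j^{f_j(\beta)}
  \qquad(1\leq j\leq m,\ \beta\in\{0,1\}^{I_j}).
\]
Suppose that the $f_j$ witness truth, and take closures under $H_f$. The set
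$\cl\{a\}$ contains both $b_i$ and $b_i'$ iff $a$ is $x_i^0$ or $x_i^1$. So an
instance of $T$ is true at the root iff it sets $X_i=x_i^{\alpha(i)}$ for all
$i$, for some $\alpha\in\{0,1\}^n$. For such an instance, $H_f$ contains one of
the alternatives of~\eqref{eq:choose}. The $x$- and $y$-atoms in
$\cl\{x_1^{\alpha(1)},\dots,x_n^{\alpha(n)}\}$ name exactly the values
$\alpha(i)$ and $f_j(\alpha|_{I_j})$. These satisfy $C$, so the test
of~\eqref{eq:check} is false. Lemma~\ref{lem:model} gives $\Bas\nopder g$.

Conversely, suppose that $\Bas\nopder g$. Apply Lemma~\ref{lem:meet}
to~\eqref{eq:choose} once for each pair $(j,\beta)$ in turn, extending $\beta$
arbitrarily to $\{1,\dots,n\}$. This produces functions $f_j$ with
$\Bas\cup H_f\nopder g$. If some $\alpha$, with the values
$f_j(\alpha|_{I_j})$, falsified a conjunct $C$, then the test
of~\eqref{eq:check} at $X_i=x_i^{\alpha(i)}$ would be derivable from
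$\Bas\cup H_f$. This contradicts Lemma~\ref{lem:meet}.
\end{proof}

We now allow one link. A \emph{tile system} is a finite set $\Theta$ with
relations $M_1,M_2\subseteq\Theta^2$. A \emph{tiling} is a map
$\tau\colon\mathbb N^2\to\Theta$ such that, for all $m$ and $n$,
\[
  (\tau(m,n),\tau(m+1,n))\in M_1,\qquad(\tau(m,n),\tau(m,n+1))\in M_2.
\]
It \emph{extends} a word $w=w_0\cdots w_\ell$ if $\tau(m,0)=w_m$ for
$m\leq\ell$. We use the standard fact that, for some fixed tile system, the set
of non-empty words extended by no tiling is $\Sigma^0_1$-complete. This is
Wang's simulation of a Turing machine by successive rows of tiles, applied to a
universal machine with a one-way tape (see~\cite{Robinson}
and~\cite[Section~3.1]{BGG}). The word spells the initial configuration and
ends with a blank tile that can be followed only by itself.

\begin{theorem}[One link]
\label{thm:undec}
There is a fixed base $\Bas_\Theta$ of level three and width two for which
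$\{\varphi:{}\suppB{\Bas_\Theta}\varphi\}$ is $\Sigma^0_1$-complete. All its
clauses but one are schemata. The remaining clause contains one universally
quantified goal, and exactly one of its hypotheses is a link.
\end{theorem}

\begin{proof}
The set is recursively enumerable for any base, by Theorem~\ref{thm:source}. We
construct a base for which it is hard.

\emph{The base.} A \emph{sort} is a pair
$\kappa=(d,i)\in\{1,2\}\times\mathbb Z_3$, and $\kappa^+=(d,i+1)$. Take distinct
atoms $g$ and $s$; $c_\kappa$, $c'_\kappa$ and $v_\kappa$ for each sort;
$\theta_{i,j}$ for $\theta\in\Theta$ and $i,j\in\mathbb Z_3$; and $x_n$ and $y_n$
for $n\in\mathbb N$. Indices that belong in $\mathbb Z_3$ are read modulo $3$.
We call $x_n$ a \emph{coordinate} of sort $(1,n)$, and $y_n$ a coordinate of
sort $(2,n)$. For a coordinate $a$, write $a^+$ for the next one in its
sequence. Put
\[
  S_\kappa(X)=(X\supset c_\kappa)\cap(X\supset c'_\kappa),\qquad
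  W_{i,j}=S_{(1,i)}(X)\cap S_{(2,j)}(Y).
\]
The base $\Bas_\Theta$ contains the clause
\begin{equation}
\label{eq:link}
 \forall X\,\Bigl(\forall Y\,\Bigl((X\cap Y\supset s)\supset
   \bigcup_\kappa\bigl(S_\kappa(X)\cap(S_{\kappa^+}(Y)\supset g)\bigr)\Bigr)
   \supset g\Bigr)
\end{equation}
and, for all $\kappa$, $i$ and $j$, the demands
\begin{gather}
 S_\kappa(X)\cap S_{\kappa^+}(Y)\cap(X\cap Y\supset s)
   \Rightarrow\{X\cap v_\kappa\supset Y\},\label{eq:move}\\
 W_{i,j}\Rightarrow\{X\cap Y\supset\theta_{i,j}:\theta\in\Theta\},\label{eq:tile}\\
 W_{i,j}\cap(X\cap Y\supset\theta_{i,j})\cap
   (X\cap Y\cap v_{(1,i)}\supset\theta'_{i+1,j})\Rightarrow\emptyset,\label{eq:hor}\\
 W_{i,j}\cap(X\cap Y\supset\theta_{i,j})\cap
   (X\cap Y\cap v_{(2,j)}\supset\theta'_{i,j+1})\Rightarrow\emptyset.\label{eq:ver}
\end{gather}
Here \eqref{eq:hor} is included for each $(\theta,\theta')\notin M_1$, and
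\eqref{eq:ver} for each $(\theta,\theta')\notin M_2$. The level is three and the
width is two. The only link is $X\cap Y\supset s$ in~\eqref{eq:link}. No
coordinate occurs in the base. The purpose of $v_\kappa$ is to let a test reach
the neighbouring cell without a third variable.

\emph{The formula.} For $w=w_0\cdots w_\ell$, let $H_w$ consist of the
productions in $S_{(2,0)}(y_0)$ and in $S_{(1,m)}(x_m)$ for $m\leq\ell$,
together with
\[
  x_m\cap x_{m+1}\supset s\quad(m<\ell),\qquad
  x_m\cap y_0\supset(w_m)_{m,0}\quad(m\leq\ell).
\]
Let $\psi_w$ be the conjunction of these, written with $\land$ and $\to$, and
let $\varphi_w=\psi_w\to g$. By the support clauses and cut on atoms, a base
supports $\psi_w$ iff it derives every member of $H_w$. In particular,
$\Bas_\Theta\cup H_w$ supports $\psi_w$. With cut on productions, this gives
\[
  \suppB{\Bas_\Theta}\varphi_w\quad\text{iff}\quad\Bas_\Theta\cup H_w\opder g.
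\]
It remains to show that some tiling extends $w$ iff
$\Bas_\Theta\cup H_w\nopder g$.

\emph{From a tiling to failure.} Let $\tau$ extend $w$. Let $H$ consist of the
productions $x_m\cap y_n\supset\tau(m,n)_{m,n}$ for all $m$ and $n$, and, for
each coordinate $a$ of each sort $\kappa$, the productions in $S_\kappa(a)$
together with
\[
  a\cap a^+\supset s,\qquad a\cap v_\kappa\supset a^+.
\]
Then $H\supseteq H_w$. We have $H\models S_\kappa(a)$ iff $a$ is a coordinate
of sort $\kappa$, so the demands need only be checked at coordinates of the
right sorts.

The closure of two coordinates contains no further coordinate, and it contains
$s$ iff they are consecutive in one sequence. If $a$ and $b$ are consecutive and
have sorts $\kappa$ and $\kappa^+$, then $b=a^+$, because
$-1\not\equiv1\pmod3$. So \eqref{eq:move} is true. Clearly so
is~\eqref{eq:tile}. The only tile atom in $\cl\{x_m,y_n\}$ is
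$\tau(m,n)_{m,n}$. The coordinates in $\cl\{x_m,y_n,v_{(1,m)}\}$ are $x_m$,
$x_{m+1}$ and $y_n$, so its only tile atom with indices $m+1,n$ is
$\tau(m+1,n)_{m+1,n}$. The test of~\eqref{eq:hor} could thus be true only with
$\theta=\tau(m,n)$ and $\theta'=\tau(m+1,n)$, and this pair lies in $M_1$. The
case of~\eqref{eq:ver} is symmetric.

For~\eqref{eq:link}, it suffices to find, for each value $a$ of $X$, a value
$b$ of $Y$ such that $H\models a\cap b\supset s$ and every disjunct is false at
the root. If $a$ is a coordinate of sort $\kappa$, take $b=a^+$. The disjunct
for $\kappa$ is false because $H\models S_{\kappa^+}(b)$, and the others are
false in their first conjunct. If $a$ is not a coordinate, take $b=s$. Then
every disjunct is false in its first conjunct. Lemma~\ref{lem:model} now gives
$\Bas_\Theta\cup H_w\nopder g$.

\emph{From failure to a tiling.} Starting from $\Bas_\Theta\cup H_w$, we build
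an increasing sequence of programs, none of which derives $g$. Let $P$ be the
current program, and let $a$, of sort $\kappa$, be the last coordinate of one
of the two sequences to occur in $P$. Inductively, $P\opder S_\kappa(a)$. The
body of~\eqref{eq:link} at $X=a$ fails from $P$, and $a^+$ is fresh. So
\[
  P,\;a\cap a^+\supset s\;\nopder\;S_\kappa(a)\cap(S_{\kappa^+}(a^+)\supset g).
\]
The first conjunct succeeds, so the second fails. We may therefore add
$a\cap a^+\supset s$ and $S_{\kappa^+}(a^+)$ to $P$ without deriving $g$.

At each stage, extend both sequences in this way. Then use
Lemma~\ref{lem:meet} with~\eqref{eq:move} to add $a\cap v_\kappa\supset a^+$ for
all consecutive coordinates present. Use it with~\eqref{eq:tile} to add a
production $x_m\cap y_n\supset\theta_{m,n}$ for each pair present that does not
yet have one. In the limit every pair $(m,n)$ has received exactly one tile
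$\tau(m,n)$, and $\tau(m,0)=w_m$ for $m\leq\ell$. If two neighbouring tiles did
not match, then at some stage the test of an instance of~\eqref{eq:hor}
or~\eqref{eq:ver} would be derivable, contrary to Lemma~\ref{lem:meet}. So
$\tau$ is a tiling.
\end{proof}

\begin{remark}
The disjunction in~\eqref{eq:link} serves only to share one link among the six
sorts. The same proof works with six clauses, one for each disjunct. Hence
none of the lower bounds in the next theorem needs $\cup$.
\end{remark}

\begin{theorem}[Classification]
\label{thm:main}
Let $\ell,k\in\mathbb N\cup\{\infty\}$. Consider the problem of deciding
$\suppB{\Bas}\varphi$, given a formula $\varphi$ and a finite base $\Bas$ of
level at most $\ell$ and width at most $k$.
\begin{enumerate}
\item The problem is \PSPACE-complete if $\ell\leq2$ or $k\leq1$. Otherwise it
is $\Sigma^0_1$-complete.
\item Restricted to schematic bases, it is \PSPACE-complete if $\ell\leq2$ or
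$k<\infty$. Otherwise it is \coNEXP-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:source},
Proposition~\ref{prop:classes} and Theorem~\ref{thm:upper}. Every class contains
the empty base, where support is provability in \IPL, and this is
\PSPACE-hard~\cite{Statman}. The remaining lower bounds are
Theorems~\ref{thm:undec} and~\ref{thm:nexp}.
\end{proof}

\section{Consequences and extensions}
\label{sec:consequences}

Gheorghiu observes that a failed query, unlike an open tableau, leaves no
witness behind~\cite[Section~4]{Towards}. For unlinked bases this can be
remedied. By Theorem~\ref{thm:refutation}, every unsupported formula has a
finite refutation that can be checked mechanically. The refutation is made of
extensions of the base, and Example~\ref{ex:infinite} shows that it cannot in
general be exchanged for a finite Kripke model. For $\Bas_\Theta$ there is no
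remedy. Its unsupported formulae are not recursively enumerable, so they have
no sound and complete system of finite, checkable witnesses.

The results also separate two uses of the quantifier. It was introduced into
bases to abbreviate schematic families of rules. Used only in that way, it
leaves support in each fixed base decidable in polynomial space, whatever the
level. Admitting it in premisses adds real strength. No schematic base, indeed
no unlinked one, agrees with $\Bas_\Theta$ on all the formulae $\varphi_w$,
whatever auxiliary atoms it uses.

Being unlinked is sufficient for a base to have decidable support, but we do
not claim that it is necessary. The clause~\eqref{eq:link} does its work by
being applied again to the atom it has just created. It is natural to ask what
the complexity of support becomes when links are allowed but this kind of
recursion is excluded. We leave that question open.

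\begin{thebibliography}{99}

\bibitem{BGG}
E.~B\"orger, E.~Gr\"adel and Y.~Gurevich.
\emph{The Classical Decision Problem}. Springer, 1997.

\bibitem{Bull}
R.~A. Bull. MIPC as the formalisation of an intuitionist concept of modality.
\emph{Journal of Symbolic Logic} 31, 1966.

\bibitem{DJ}
G.~Dowek and Y.~Jiang. Eigenvariables, bracketing and the decidability of
positive minimal predicate logic. \emph{Theoretical Computer Science} 360,
2006. arXiv:2305.08416.

\bibitem{Search}
A.~V. Gheorghiu. Support is search. arXiv:2603.13018, 2026.

\bibitem{Towards}
A.~V. Gheorghiu. Towards an operational proof-theoretic semantics.
arXiv:2611.00030, 2026.

\bibitem{KKZ}
R.~Kontchakov, A.~Kurucz and M.~Zakharyaschev. Undecidability of first-order
intuitionistic and modal logics with two variables.
\emph{Bulletin of Symbolic Logic} 11, 2005.

\bibitem{Kripke}
S.~A. Kripke. The undecidability of monadic modal quantification theory.
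\emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik} 8,
1962.

\bibitem{MNPS}
D.~Miller, G.~Nadathur, F.~Pfenning and A.~Scedrov. Uniform proofs as a
foundation for logic programming. \emph{Annals of Pure and Applied Logic} 51,
1991.

\bibitem{Mints}
G.~E. Mints. Solvability of the problem of deducibility in LJ for a class of
formulas not containing negative occurrences of quantifiers.
\emph{Proceedings of the Steklov Institute of Mathematics} 98, 1968.

\bibitem{Ono}
H.~Ono. On some intuitionistic modal logics. \emph{Publications of the Research
Institute for Mathematical Sciences} 13, 1977.

\bibitem{PRA}
G.~Peterson, J.~Reif and S.~Azhar. Lower bounds for multiplayer noncooperative
games of incomplete information.
\emph{Computers and Mathematics with Applications} 41, 2001.

\bibitem{PT}
P.~Pistone and L.~Tranchini. What's decidable about (atomic) polymorphism?
In \emph{FSCD 2021}. arXiv:2105.00748.

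\bibitem{Protin}
M.~C. Protin. Type inhabitation of atomic polymorphism is undecidable.
\emph{Journal of Logic and Computation} 31, 2021.

\bibitem{Robinson}
R.~M. Robinson. Undecidability and nonperiodicity for tilings of the plane.
\emph{Inventiones Mathematicae} 12, 1971.

\bibitem{RS}
M.~Rybakov and D.~Shkatov. Undecidability of first-order modal and
intuitionistic logics with two variables and one monadic predicate letter.
\emph{Studia Logica} 107, 2019. arXiv:1706.05060.

\bibitem{Sandqvist}
T.~Sandqvist. Base-extension semantics for intuitionistic sentential logic.
\emph{Logic Journal of the IGPL} 23, 2015.

\bibitem{SUZ}
A.~Schubert, P.~Urzyczyn and K.~Zdanowski. On the Mints hierarchy in
first-order intuitionistic logic. \emph{Logical Methods in Computer Science}
12, 2016. arXiv:1610.02675.

\bibitem{Statman}
R.~Statman. Intuitionistic propositional logic is polynomial-space complete.
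\emph{Theoretical Computer Science} 9, 1979.

\end{thebibliography}

\end{document}
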